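\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lad}{\textup{\textsc{Ladder}}}
\newcommand{\Slow}{\textup{\textsc{SlowLadder}}}

\title{How Much Corruption Is Free?\\ A Sharp $t/\log^* t$ Threshold for Corrupted Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic bandits with total adversarial corruption $C$ admit regret $O(\log T+C)$. The term $C$ is unavoidable if the adversary spends its budget at the start. We determine how much corruption such an algorithm can ignore when it arrives later: order $t/\log^* t$ by time $t$, and no more. We give an algorithm with regret $O(K\log T/\Delta+\E X)$, where $K$ is the number of arms, $\Delta$ is the minimum gap, and $X$ is the largest amount by which the cumulative corruption ever exceeds an allowance $\Theta(\Delta t/\log^* t)$. Always $X\le C$, and $X$ can be zero when $C$ is nearly linear in $T$. The algorithm does not know $\Delta$, $C$ or $T$, and uses $O(K)$ arithmetic operations per round. We also prove that no algorithm combines logarithmic regret, a linear corruption penalty and a linear allowance. Any two of the three can be kept, and in each case we give matching iterated-logarithmic bounds on the loss in the third.
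\end{abstract}

\noindent\textbf{Keywords:} Multi-armed Bandits; Corruption; Regret Lower Bounds

\section{Introduction}

In a multi-armed bandit problem, a player repeatedly pulls one of $K$ arms with unknown mean rewards. Each pull of arm $a$ loses its gap $\Delta_a$ to the best mean, and the optimal total loss, or regret, over $T$ rounds is of order $\log T$~\cite{lai}. In the corrupted version of the problem~\cite{lmp}, an adversary may alter the feedback, as fake reviews do in a recommendation system. With total corruption $C$, the optimal regret is of order $\log T+C$.

This bound ignores when the corruption happens. The $\Omega(C)$ lower bound corrupts the first rounds, before the player has learned anything~\cite{gkt}. A deployed system is more likely to face occasional attacks, each small compared with the traffic that came before. Their total can be almost linear in $T$. An $O(\log T+C)$ guarantee then says very little, although the data favor the right arm at all times.

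Our starting point is the study of the policy gradient algorithm SAMBA~\cite{dw} by Liu, Wang and Fang~\cite{lwf}. They explain its improvement from $\log^2T$ to $\log T$ by noting that a constant number of exploratory pulls per phase is enough to recover from corruption. They also simulate four schedules for spending the same budget, and report that SAMBA copes well with a burst in the middle of the run. These two observations are in tension. An algorithm that recovers on the strength of a few observations can also be misled by a few observations. We therefore ask:
\begin{quote}
\emph{How much corruption can an algorithm with regret $O(\log T+C)$ absorb while its regret remains $O(\log T)$?}
\end{quote}

\subsection{Our Main Contribution}

Let $C_t$ be the corruption spent in the first $t$ rounds. Given an \emph{allowance} $g(t)$, we charge the player only for the excess $X=\max_{t\le T}(C_t-g(t))_+$. Let $\Delta$ be the smallest positive gap, and let $\log^*$ count how many times the logarithm must be applied to reach $1$. We prove three results.

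First, regret $O(K\log T/\Delta+\E X)$ is attainable with an allowance of order $\Delta t/\log^*t$, and with no allowance of larger order (Theorem~\ref{thm:upper} and Corollary~\ref{cor:sharp}). The algorithm, \Lad, needs no knowledge of the instance or the adversary, and solves no optimization problem.

Second, this threshold is one case of a general trade-off. If an algorithm has regret at most $A\log T/\Delta+BX$ with allowance $\gamma\Delta t$, then
\begin{equation}\label{eq:trade}
\log^*T\le\log^*A+O\Big(\frac{\log B}{\gamma}\Big)
\end{equation}
(Theorem~\ref{thm:lower}). So $A$, $B$ and $1/\gamma$ cannot all be bounded. For each choice of two to keep bounded, we give an algorithm that meets \eqref{eq:trade} up to the constant in the $O(\cdot)$.

Third, a new algorithm is needed. For every step size there is a $\delta>0$ such that corrupting only the last $T^{1-\delta}$ rounds gives SAMBA regret $\Omega(\sqrt T)$ (Proposition~\ref{prop:samba}). \Lad{} has regret $O(\log T)$ on the same input.

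\subsection{Related Work}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Guarantees on a fixed instance, up to instance-dependent constants. Here $\lg^{(k)}$ is the $k$-fold logarithm, and $X\le C$ is the excess over the allowance in the same row.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
\hline
\textbf{Algorithm} & \textbf{Allowance by time $t$} & \textbf{Regret bound}\\ \hline
EXP3++~\cite{ss} & $t$ & $\mathrm{polylog}\,T$ within the allowance\\ \hline
BARBAR and variants~\cite{gkt,hc,xl} & none stated & $\log^2T+C$\\ \hline
Tsallis-INF~\cite{zs}, PES~\cite{jz} & none stated & $\log T+C$\\ \hline
SAMBA~\cite{dw,lwf} & fails at $t^{1-\delta}$ (Prop.~\ref{prop:samba}) & $\log T+C$\\ \hline
$\Lad(\infty)$ (this paper) & $t/\log^*t$ & $\log T+X$\\ \hline
$\Lad(k)$ (this paper) & $t/k$ & $(\lg^{(k)}T)^2\log T+X$\\ \hline
\Slow{} (this paper) & $t$ & $\log T+2^{O(\log^*T)}X$\\ \hline
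\end{tabular}
\end{table}

Lykouris, Mirrokni and Paes Leme~\cite{lmp} introduced corrupted bandits. The BARBAR algorithm of Gupta, Koren and Talwar~\cite{gkt} has expected regret $O(\log^2T+KC)$ on a fixed instance, and later variants remove the factor $K$~\cite{xl,hc}.

Tsallis-INF~\cite{zs} has regret $O(\sum_a\log T/\Delta_a+C)$. Its $\sqrt C$ bounds, and those of Ito~\cite{ito}, measure regret against the corrupted rewards, and conversion to the true means adds a term of order $C$. Liu, Wang and Fang~\cite{lwf} give a bound of order $\log T+C$ for SAMBA, whose step size must be small relative to $\Delta$. Zimmert and Marinov~\cite{zm} obtain best-of-both-worlds guarantees with a closed-form update. Most recently, the PES algorithm of Jin and Zhou~\cite{jz} attains the exact Lai--Robbins constant for Gaussian rewards, with an additive $O(C)$. All of the corruption bounds above are stated in terms of the total budget.

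The closest earlier work is by Seldin and Slivkins~\cite{ss}. In their \emph{moderately contaminated} regime, a fraction of order $\Delta$ of every prefix may be corrupted, and EXP3++ has polylogarithmic regret. Kapoor, Patel and Kar~\cite{kpk} also use a constraint on prefixes. A similar tolerance is implicit in the $\log^2T$ analysis of BARBAR, which charges an epoch only if the recent corruption rate is comparable to a gap. Zimmert and Seldin~\cite{zs} ask whether Tsallis-INF has logarithmic guarantees in the regimes of~\cite{ss}. For regret against the true means, Theorem~\ref{thm:lower} excludes a uniform $O(\log T)$ guarantee under moderate contamination for \emph{every} $O(\log T+C)$ algorithm. It does not exclude polylogarithmic guarantees.

A different exemption applies to corruption that is small \emph{in each round}. It is used in~\cite{lwf}, and for linear bandits in~\cite{drift}. It does not cover bursts of large corruptions, which are the difficulty here. Table~\ref{tab} summarizes the comparison.

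We borrow several ideas. Gap estimates that are renewed in each epoch and may shrink only gradually come from~\cite{gkt}. Fixed epoch lengths, with the spare pulls given to a leader, are as in~\cite{hc}. Our test statistic is the gradient estimate of SAMBA~\cite{dw}. Towers of sample sizes are known from best-arm identification with few rounds or little memory~\cite{aaak,aw}, where the iterated logarithm is in the number of arms. Our lower bound begins, like those of~\cite{ac,lmp}, by finding a phase with little exploration.

\section{Preliminaries}

\subsection{Multi-armed Bandits}

An instance consists of $K\ge2$ means $r_a\in[0,1]$, not all equal. Write
\[
\Delta_a=\max_b r_b-r_a,\qquad \Delta=\min_{\Delta_a>0}\Delta_a,\qquad H=\sum_{\Delta_a>0}\frac1{\Delta_a}.
\]
The optimal arm need not be unique. In round $t$ the player chooses a distribution $p(t)$, draws $a(t)\sim p(t)$, and observes a reward $R(t)\in[0,1]$. The regret is $Rg(T)=\E\sum_{t\le T}\sum_a\Delta_ap_a(t)$.

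Let $\lg x=\max\{1,\log_2x\}$, let $\lg^{(k)}$ be its $k$-fold iterate, and put $\lg^{(\infty)}x=1$. We define $\log^*x$ as the least $k\ge1$ with $\lg^{(k)}x=1$.

\subsection{Corrupted Bandits}

We use the adversary of~\cite{lwf}. It sees the history and $p(t)$, but not $a(t)$. It then chooses for each arm a reward distribution on $[0,1]$, with mean $r'_a(t)$. The cost is $c(t)=\max_a|r'_a(t)-r_a|$, and $C_t=\sum_{s\le t}c(s)$. These costs may be random and are not observed. Regret is always measured with the true means.

\begin{definition}[Excess corruption]
For an allowance $g:\mathbb N\to[0,\infty)$, the excess corruption is
\[
X_g(T)=\max_{t\le T}\big(C_t-g(t)\big)_+ .
\]
\end{definition}

Clearly $X_g(T)\le C_T$. The adversary may save its allowance and spend it in bursts at adaptively chosen times. Our upper bounds use
\[
g_k(t)=\frac{\kappa\Delta t}{\min\{k,\log^*t\}},\qquad \kappa=2^{-19},\qquad k\in\{1,2,\dots\}\cup\{\infty\}.
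\]
Thus $g_1(t)=\kappa\Delta t$ and $g_\infty(t)=\kappa\Delta t/\log^*t$. We have not optimized any constants.

\subsection{Ladder Algorithm}

The algorithm maintains a \emph{leader} $\ell$. The other arms are \emph{challengers}. A challenger $a$ is compared with the leader through
\begin{equation}\label{eq:Y}
Y_a(t)=R(t)\left(\frac{\I\{a(t)=a\}}{p_a(t)}-\frac{\I\{a(t)=\ell\}}{p_\ell(t)}\right),
\end{equation}
whose conditional mean is $r'_a(t)-r'_\ell(t)$. In this notation, SAMBA starts from the uniform distribution, takes the most probable arm as leader, and adds $\alpha p_a(t)^2Y_a(t)$ to the probability of each challenger.

Epoch $m=1,2,\dots$ of our algorithm consists of a \emph{screening} and a \emph{playoff}, each of $L_m$ rounds. Let
\[
\Lambda=2^{12},\qquad L_m=\Lambda K4^m,\qquad \eps_m=2^{-m}.
\]
Each arm has a \emph{scale} $d_a\in[\eps_m,1]$, which is a rough estimate of its gap. Given the depth parameter $k$, define in epoch $m$
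\[
k_m=\min\{k,\log^*2^m\},\qquad u_0=\lceil\lg^{(k)}2^m\rceil,\qquad u_{j+1}=2^{u_j}.
\]
Challenger $a$ climbs a ladder with rungs $0,\dots,h_a$, specified by
\begin{equation}\label{eq:rungs}
v_{a,j}=\min\Big\{1,\frac{u_j\eps_m}{d_a}\Big\},\qquad h_a=\min\{j:v_{a,j}=1\},\qquad
w_{a,j}=\frac1{12}\Big(\frac1{k_m}+\frac1{u_j}+v_{a,j+1}^2\Big).
\end{equation}
Since $u_{k_m}\ge2^m$, we have $h_a\le k_m$. On rung $j$ the arm is pulled with probability $v_{a,j}^2/(2K)$, and it cannot climb before it has spent $w_{a,j}L_m$ rounds there. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[ht]
\caption{$\Lad(k)$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Init:} $\ell\gets1$, and $d_a\gets1/2$ for all $a$
\For{$m=1,2,\dots$}
\State $L\gets L_m$, $\eps\gets\eps_m$; for all $a\ne\ell$, set $j_a\gets0$, $\sigma_a\gets0$, $S_a(0)\gets0$
\For{$t=1,\dots,L$} \Comment{screening; $t$ is counted within the epoch}
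\State $p_a(t)\gets v_{a,j_a}^2/(2K)$ for $a\ne\ell$; the leader gets the remaining probability
\State Pull an arm and set $S_a(t)\gets S_a(t-1)+Y_a(t)$ for $a\ne\ell$
\For{each $a\ne\ell$ with $j_a<h_a$}
\If{$t-\sigma_a\ge w_{a,j_a}L$ and $S_a(t)-S_a(\sigma_a)\ge d_a(t-\sigma_a)$}
\State $j_a\gets j_a+1$, $\sigma_a\gets t$
\EndIf
\EndFor
\EndFor
\State For $a\ne\ell$: $y_a\gets S_a(L)/L$ and $d'_a\gets\min\{1,\max\{\eps/2,\,-y_a,\,d_a/32\}\}$
\State $d'_\ell\gets\eps/2$; nominate every challenger with $j_a=h_a$
\State \parbox[t]{0.86\linewidth}{\emph{Playoff:} for $L$ rounds, pull each nominee with probability $1/(2K)$ and the leader with the remaining probability. For each of these arms let $\hat r_a=L^{-1}\sum_tR(t)\I\{a(t)=a\}/p_a(t)$, summed over the playoff.\strut}
\State $\ell\gets$ an arm with the largest $\hat r_a$; $d\gets d'$
\EndFor
\end{algorithmic}
\end{algorithm}

The variant \Slow{} spreads the climb over several epochs. It differs in three places.
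\begin{enumerate}
\item Screening has no rungs. It uses $p_a(t)=\eps^2/(2Kd_a^2)$ throughout.
\item In the update of $d_a$, the term $d_a/32$ is replaced by $(d_a/32)\,2^{-\lfloor(y_a)_+/d_a\rfloor}$.
\item The nominees are the challengers with $d'_a=\eps/2$.
\end{enumerate}
In both algorithms, exponents can be truncated at $m$ without changing the policy. Each therefore uses $O(K)$ arithmetic operations per round, amortized over an epoch.

\section{Regret of Ladder under Corrupted Bandits}

\begin{theorem}\label{thm:upper}
For every instance, every adversary and every $T\ge2$, the following bounds hold with absolute constants.
\begin{enumerate}
\item[(i)] $\Lad(\infty)$ has
\[
Rg(T)=O\Big(H\log T+\frac{K\log K}{\Delta}+\E X_{g_\infty}(T)\Big).
\]
\item[(ii)] For every $k\ge1$, $\Lad(k)$ has
\[
Rg(T)=O\Big((\lg^{(k)}T)^2H\log T+\frac{K\log K}{\Delta}+\E X_{g_k}(T)\Big).
\]
\item[(iii)] \Slow{} has
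\[
Rg(T)=O\Big(H\log T+32^{\log^*T}\Big(\frac{K\log K}{\Delta}+\E X_{g_1}(T)\Big)\Big).
\]
\end{enumerate}
\end{theorem}

Since the regret is at most $K$ when $T\le K$, part (i) gives $O(K\log T/\Delta+\E X_{g_\infty}(T))$ for every $T\ge2$. In particular it implies the order of regret stated in~\cite{lwf}, with $C$ in place of $C/\Delta$ and without tuning to $\Delta$. Since $32^{\log^*T}=o(\log T)$, part (iii) gives $O(\log T)$ regret on each instance under a linear allowance.

The complete proof is in Appendix~\ref{app:upper}. Here we describe the two situations that the algorithm must handle.

\subsection{The case when a challenger is worse than the leader}

Consider $\Lad(\infty)$, for which $u_0=1$. On the bottom rung, a challenger receives $O(1/d_a^2)$ pulls per epoch. This is all that logarithmic regret permits, so a bad arm climbs the first rung by luck with constant probability.

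The damage is small because luck carries it past rung $j$ with probability at most $8^{-u_j}$, while the next rung costs only $O(4^{u_j}/d_a^2)$ pulls. The expected cost is summable over the rungs, although the sample sizes form a tower.

The adversary can wait for a lucky climb and then help it along. To matter on rung $j$, it must cancel the arm's negative drift over at least $w_{a,j}L_m$ rounds. The term $1/k_m$ in $w_{a,j}$ puts this expense above the allowance. The term $v_{a,j+1}^2$ makes the expense cover the regret on the next rung, even when one corruption helps all arms at once.

\subsection{The case when the leader is suboptimal}

Now an optimal arm must be able to climb. The minimum waiting times add up to at most half of the screening. A challenger that has not passed a test is never rejected, and simply continues the test. Corrupting one rung therefore delays it only in proportion to the corruption spent. Once its scale is small, blocking it for a whole epoch costs the adversary as much, up to a constant, as the player loses in that epoch.

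Formally, a potential built from the leader's gap and the optimal arm's scale contracts by a factor of $6$ per epoch, while epoch lengths grow by a factor of $4$. This contraction plays the role of the recovery process in~\cite{lwf}.

\begin{remark}
A constant number of pulls per phase, as in~\cite{lwf}, is enough to raise a doubt about the leader. Replacing the leader at time $t$ risks regret of order $\Delta t$, so it requires an error probability of order $1/t$. Each affordable test can be only exponentially larger than the previous one, so about $\log^*t$ tests lie between doubt and replacement. They must all fit into $O(t)$ rounds, and each must outlast the adversary's allowance. The next section shows that no algorithm avoids this constraint.
\end{remark}

\section{Lower Bounds under Corruption Schemes}

Consider the two Bernoulli instances $r^\pm=(\frac12,\frac12\pm\Delta)$. A \emph{flip scheme} is a fixed set $F\subseteq[T]$ of rounds in which arm $2$ has the mean that it has in the other instance. Each such round costs $2\Delta$. The player may know $T$, $\Delta$ and all the parameters below, but not the sign or $F$.

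\begin{theorem}\label{thm:lower}
Let $0<\Delta\le1/4$, $T\ge\Delta^{-8}$, $0<\gamma\le1$, $A\ge1$ and $B\ge2$. Suppose that a policy satisfies both of the following.
\begin{enumerate}
\item[(a)] On $r^-$, $Rg(T)\le A\lg T/\Delta$ for every flip scheme with $|F\cap[t]|\le\gamma t$ for all $t$.
\item[(b)] On $r^+$, $Rg(T)\le A\lg T/\Delta+BC_T$ for every flip scheme.
\end{enumerate}
Then $\log^*T\le\log^*A+c_0\gamma^{-1}\lg B$, where $c_0$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It shows that each part of Theorem~\ref{thm:upper} is sharp in the following sense.

\begin{corollary}\label{cor:sharp}
Fix $\Delta\le1/4$. Suppose that $Rg(T)\le A\lg T/\Delta+B\,\E X_g(T)$ on $r^\pm$ against all adversaries, where $A\ge1$ and $B\ge2$ may depend on $T$, and $g(t)/t$ is positive and nonincreasing. Then, as $T\to\infty$:
\begin{enumerate}
\item[(i)] if $A$ and $B$ are bounded, then $g(T)=O(\Delta T/\log^*T)$;
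\item[(ii)] if $B$ is bounded and $g(t)=\Omega(\Delta t/k)$, then $A\ge\lg^{(O(k))}T$;
\item[(iii)] if $A$ is bounded and $g(t)=\Omega(\Delta t)$, then $B\ge2^{\Omega(\log^*T)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\gamma=\min\{1,g(T)/(2\Delta T)\}$. The schemes in (a) have $X_g(T)=0$, and (b) follows from $X_g(T)\le C_T$. Parts (i) and (iii) are rearrangements of Theorem~\ref{thm:lower}. For (ii), note that $A<\lg^{(j)}T$ implies $\log^*A\le\log^*T-j$.
\end{proof}

SAMBA falls short of the threshold by a polynomial factor.

\begin{proposition}\label{prop:samba}
Fix $\alpha\in(0,1)$ and Bernoulli means $0<r_2<r_1$. There are $c_1,\theta,w_0>0$ with the following property. If $w_0\le w\le T/2$ and the adversary sets $r'(t)=(0,1)$ in the last $w$ rounds only, then SAMBA has $Rg(T)\ge c_1w(w/T)^\theta$.
\end{proposition}

The proof is in Appendix~\ref{app:samba}. Taking $w=\lceil T^{1-\delta}\rceil$ with $\delta=1/(2+2\theta)$ gives regret $\Omega(\sqrt T)$, although $X_{g_\infty}(T)=0$ for large $T$. This does not conflict with~\cite{lwf}, whose bound charges for the whole burst.

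\section{Conclusion and Future Directions}

An algorithm with regret $O(\log T+C)$ can be immune to corruption of order $t/\log^*t$ in every prefix, and this order is best possible. Immunity to a constant fraction costs an iterated logarithm in the stochastic term, or a factor $2^{\Theta(\log^*T)}$ in the corruption term.

Our results concern orders of growth. The constants are large, and we make no empirical claims. We match \eqref{eq:trade} when two of its three parameters are bounded, and leave the intermediate cases open. It also remains open whether the term $K\log K/\Delta$ can be removed, and whether the same allowance is compatible with the Lai--Robbins constant or with $O(\sqrt{KT})$ regret against fully adversarial rewards.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $T\ge2$ and let $\bar m$ be the epoch containing round $T$, so that $2^{\bar m}\le T$. Let the game continue without corruption after round $T$. It suffices to bound the regret of the first $\bar m$ complete epochs.

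Within an epoch we drop the index $m$, and a prime denotes the value in the next epoch. We write $\E_m$ for expectation given the history at the start of epoch $m$. For \Slow{} we put $k=k_m=u_0=1$ in the definitions below. Statements apply to both algorithms unless one is named.

Let $G=\Delta_\ell$ be the gap of the leader, and let $\rho L$ be the total corruption in the epoch. Define the \emph{charged corruption} and the \emph{base cost} by
\[
D=\rho L\cdot\I\Big\{\rho>\frac{2^{-16}\Delta}{k_m}\Big\},\qquad
U=\sum_a\Delta_a\min\Big\{\frac L{2K},\frac{\Lambda u_0^2}{d_a^2}\Big\}.
\]

For a challenger $a$, let $M_a$ be the martingale with increments $Y_a(t)-r'_a(t)+r'_\ell(t)$ during screening, and put $Z_a=M_a(L)/L$. For $0\le s\le t\le L$,
\begin{equation}\label{eq:decomp}
\Big|S_a(t)-S_a(s)-(G-\Delta_a)(t-s)-\big(M_a(t)-M_a(s)\big)\Big|\le2\sum_{s<i\le t}c(i).
\end{equation}
Since $p_\ell(t)\ge1/2\ge p_a(t)$, the conditional second moment of $Y_a(t)$ is at most $2/p_a(t)$. Also $Y_a(t)\le1/p_a(t)$. The inequality $e^x\le1+x+x^2$ for $x\le1$ therefore gives
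\begin{equation}\label{eq:mgf}
\E\big[e^{\theta(M_a(t)-M_a(t-1))}\,\big|\,\text{past}\big]\le e^{2\theta^2/p_a(t)}\qquad\text{for }0\le\theta\le p_a(t).
\end{equation}
Throughout screening, $p_a(t)\ge\eps^2/(2Kd_a^2)=\Lambda/(2d_a^2L)$. Hence $\E_mZ_a^2\le4d_a^2/\Lambda$. This bound and \eqref{eq:mgf} with $\theta=3/(d_aL)$ yield
\begin{equation}\label{eq:Z}
\E_m|Z_a|\le d_a/32,\qquad \E_me^{3Z_a/d_a}\le e^{36/\Lambda}\le2 .
\end{equation}

For the playoff, let $\xi$ be the maximum of $|\hat r_a-L^{-1}\sum_tr'_a(t)|$ over the leader and the nominees, truncated at $1$. The winner has the largest $\hat r_a$, and its gap is at most $1$. Thus
\begin{equation}\label{eq:playoff}
G'\le\min\{\Delta_a:a=\ell\text{ or $a$ is a nominee}\}+2\rho+2\xi .
\end{equation}
Finally, put $\eta=2^{12}(\rho+\xi+\eps)$ and $\eta^+=\eta\,\I\{\eta>\Delta/8\}$.

\subsection{Charged corruption, noise and scales}

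\begin{lemma}\label{lem:D}
$\sum_{m\le\bar m}D_m\le2X_{g_k}(T)$.
\end{lemma}

\begin{proof}
Suppose the sum is positive, and let $m\le\bar m$ be the last epoch with $D_m>0$. Let $t$ be the smaller of $T$ and the last round of that epoch. Then $t\le2\sum_{i\le m}L_i\le8L_m/3$. We also have $k_m\le\min\{k,\log^*t\}$, because $k_1=1$ and $t\ge2^m$ when $m\ge2$. Therefore
\[
C_t\ge D_m>2^{-16}\Delta L_m/k_m\ge3g_k(t).
\]
It follows that $\sum_{i\le\bar m}D_i\le C_t\le2(C_t-g_k(t))$.
\end{proof}

\begin{lemma}\label{lem:eta}
$\sum_{m\le\bar m}L_m\E\eta_m^+=O\big(K\log K/\Delta+\E X_{g_k}(T)\big)$.
\end{lemma}

\begin{proof}
Condition on the start of the playoff. For a participating arm, the variable $R(t)\I\{a(t)=a\}/p_a(t)$ lies in $[0,2K]$ and has conditional second moment at most $2K$. As in \eqref{eq:mgf}, its centered moment generating function is at most $e^{2K\theta^2}$ for $|\theta|\le1/(2K)$. Taking $\theta=\pm y/(4K)$ and a union bound gives
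\[
\Prob(\xi\ge y)\le2Ke^{-y^2L/(8K)}\le2Ke^{-y^2/\eps^2}\qquad(0<y\le1).
\]
Put $\zeta=\xi+\eps$ and $s_m=\eps_m\sqrt{\lg K}$. Then $\E\zeta_m^4=O(s_m^4)$, and so
\[
\E\big[\zeta_m\I\{\zeta_m>2^{-16}\Delta\}\big]=O\big(\min\{s_m,s_m^4/\Delta^3\}\big).
\]
If $\eta>\Delta/8$, then $\max\{\rho,\zeta\}>2^{-16}\Delta$. Consequently
\[
L\eta^+\le2^{13}\big(D+L\zeta\,\I\{\zeta>2^{-16}\Delta\}\big).
\]
Now $L_m=\Lambda K\lg K/s_m^2$. Splitting the sum at $s_m=\Delta$ into two geometric series shows that $\sum_m\min\{1/s_m,s_m^2/\Delta^3\}=O(1/\Delta)$. Lemma~\ref{lem:D} completes the proof.
\end{proof}

\begin{lemma}\label{lem:scale}
$\E_mU'\le2^{16}\Lambda(u'_0)^2H+8LG+16\E_mD$.
\end{lemma}

\begin{proof}
First consider an arm with $0<\Delta_a\le2G+4\rho$. Either $\Delta_a\le4G$, or $\Delta_a\le8\rho$. In the latter case $\rho\ge\Delta/8$ and $\rho L=D$. Since $L'=4L$, all these arms together contribute at most $2L(4G+8D/L)$ to $U'$.

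Next suppose that $\Delta_a>2G+4\rho$. Then $a\ne\ell$, and \eqref{eq:decomp} gives $y_a\le-\Delta_a/2+Z_a$. If $Z_a\le\Delta_a/4$, then $d'_a\ge\Delta_a/4$. Otherwise put $z=Z_a/d_a>0$. Both update rules give $d'_a\ge(d_a/32)2^{-z}$, and $\Delta_a<4zd_a$. Hence
\[
(\Delta_a/d'_a)^2\le2^{14}z^24^z\le2^{14}e^{3z}.
\]
By \eqref{eq:Z},
\[
\E_m\big[(\Delta_a/d'_a)^2\,\I\{\Delta_a>2G+4\rho\}\big]\le16+2^{15}\le2^{16}.
\]
Multiply by $\Lambda(u'_0)^2/\Delta_a$ and sum over the suboptimal arms.
\end{proof}

\subsection{When a challenger is worse than the leader}

This subsection concerns \Lad. For a fixed challenger we omit the index $a$ and write $\pi_j=v_j^2/(2K)$. By \eqref{eq:rungs},
\begin{equation}\label{eq:pi}
L\pi_j\le\frac{\Lambda u_j^2}{2d^2},\qquad\text{with equality for }j<h.
\end{equation}
The $u_j$ are positive integers, so $u_{j+1}\ge2u_j$. This gives $\sum_j1/u_j\le2$ and $\sum_{j=1}^hv_j^2\le1+4/3$. Since $h\le k_m\le m$,
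\begin{equation}\label{eq:wait}
\sum_{j<h}(w_jL+1)\le\frac49L+m\le\frac L2 .
\end{equation}
Let $M^{(j)}$ be the martingale that keeps only those increments of $M$ made while the arm is on rung $j$.

\begin{lemma}\label{lem:bad}
Let $P_a$ be the sampling probability of the highest rung reached by challenger $a$. Then
\[
\E_m\sum_{a\ne\ell}\Delta_aLP_a\le LG+24\E_mD+U.
\]
\end{lemma}

\begin{proof}
Since $P_a\le1/(2K)$, the arms with $\Delta_a\le2G$ contribute at most $LG$. Fix an arm with $\Delta_a>2G$. Let $J$ be its highest rung, and define
\[
\mathcal E=\{J\ge1\text{ and }\rho>\Delta_aw_{J-1}/4\}.
\]
On $\mathcal E$ we have $\rho>\Delta/(48k_m)$, so $\rho L=D$. Since $v_J^2\le12w_{J-1}$,
\[
\Delta_aLP_a\,\I\{\mathcal E\}\le24D/K .
\]

Suppose instead that $\mathcal E$ fails and $J=j+1\ge1$. The arm left rung $j$ after $n\ge w_jL$ rounds there, and $2\rho L\le\Delta_an/2$. The test and \eqref{eq:decomp} show that at that moment
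\[
dn\le-\Delta_an/2+2\rho L+M^{(j)}\le M^{(j)}.
\]
Take $\theta=d\pi_j/4$, so that $2\theta^2/\pi_j=\theta d/2$. Let $n(t)$ count the rounds spent on rung $j$ up to time $t$. By \eqref{eq:mgf}, the process $\exp(\theta M^{(j)}(t)-\theta d\,n(t)/2)$ is a nonnegative supermartingale starting at $1$. On the event under consideration it reaches $\exp(\theta dw_jL/2)$. Ville's inequality, \eqref{eq:pi} and $w_j\ge1/(12u_j)$ bound the conditional probability of this event by
\[
\exp(-\Lambda u_j^2w_j/16)\le\exp(-\Lambda u_j/192)\le8^{-u_j}.
\]
Since $u_{j+1}^2=4^{u_j}$, we obtain
\[
\E_m\big[LP_a\I\{\mathcal E^c\}\big]\le\frac{\Lambda}{2d^2}\Big(u_0^2+\sum_j4^{u_j}8^{-u_j}\Big)\le\frac{\Lambda u_0^2}{d^2}.
\]
The left side is also at most $L/(2K)$. Multiplying by $\Delta_a$ and summing over the arms proves the lemma.
\end{proof}

\subsection{When the leader is suboptimal}

In this subsection $a^*$ denotes an optimal arm of smallest scale in the current epoch, and $d=d_{a^*}$. If $G>0$, then $a^*$ is a challenger, and we write $Z=Z_{a^*}$. By \eqref{eq:decomp}, both update rules then give
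\begin{equation}\label{eq:dstar}
d'_{a^*}\le\eps/2+d/32+2\rho+|Z| .
\end{equation}
The potentials below are nondecreasing in $d$, and $d'\le d'_{a^*}$. We may therefore use $d'_{a^*}$ to bound their next values.

\begin{lemma}\label{lem:rec}
For \Lad, the potential $V=(G+20d)\I\{G>0\}$ satisfies $\E_mV'\le V/8+\E_m\eta^+$.
\end{lemma}

\begin{proof}
\emph{Case 1: $G=0$.} The leader is optimal and its scale is reset, so $d'=\eps/2$. By \eqref{eq:playoff}, $G'\le2\rho+2\xi$. Hence $V'\le\eta$. Moreover $V'>0$ requires $G'\ge\Delta$, and then $\eta\ge\Delta$. Thus $V'\le\eta^+$.

\emph{Case 2: $G>0$.} For the arm $a^*$, let $W_j=\max_{t\le L}|M^{(j)}(t)|$ and $W=\sum_{j<h}W_j$. Doob's $L^2$ inequality and \eqref{eq:pi} give
\[
\E_mW_j\le2\sqrt{2L/\pi_j}=\frac{dL}{16u_j}\quad(j<h),\qquad\text{so}\qquad\E_mW\le\frac{dL}8 .
\]
We claim that
\begin{equation}\label{eq:block}
\text{if $a^*$ is not nominated, then }G\le d+4\rho+2W/L .
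\end{equation}
We may assume $G>d$. Let $n_j$ be the number of rounds that $a^*$ spends on rung $j$, and let $C^{(j)}$ be the corruption in these rounds. If $n_j-1\ge w_jL$, then the test was made and failed after $n_j-1$ rounds. By \eqref{eq:decomp}, this implies $(G-d)(n_j-1)\le2C^{(j)}+W_j$. In all cases, therefore,
\[
n_j\le w_jL+1+\frac{2C^{(j)}+W_j}{G-d}.
\]
If $a^*$ is not nominated, then $\sum_{j<h}n_j=L$. Summing and using \eqref{eq:wait} proves \eqref{eq:block}.

By \eqref{eq:playoff} and \eqref{eq:block}, $G'\le d+2W/L+6\rho+2\xi$, whether or not $a^*$ is nominated. Together with \eqref{eq:dstar}, this gives
\[
V'\le d+2W/L+20\big(d/32+|Z|\big)+\eta .
\]
By \eqref{eq:Z}, the terms before $\eta$ have conditional expectation at most $(1+\frac14+\frac54)d=20d/8$. Finally, $\eta\le\Delta/8+\eta^+\le G/8+\eta^+$.
\end{proof}

For \Slow, the potential must also record how far the climb has progressed. Define
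\[
b_0=2^{10},\qquad b_{j+1}=b_j2^{b_j/128},\qquad V=\I\{G>0\}\min_{j\ge0}32^{-j}(G+b_jd).
\]
Since $b_{j+1}\ge256b_j$, the sequence $32^{-j}b_j$ increases to infinity. So the minimum exists, and $V\ge b_0d$ whenever $G>0$.

\begin{lemma}\label{lem:slow}
For \Slow, $G\le32^{\log^*2^m}V$ and $\E_mV'\le V/6+2\E_m\eta^+$.
\end{lemma}

\begin{proof}
Let $n=\log^*2^m$. Since $b_0/128\ge1$ and $b_{j+1}/128\ge2^{b_j/128}$, we have $b_n\ge2^m\ge1/d$. The terms of the minimum with $j\le n$ are at least $32^{-n}G$. Those with $j>n$ are at least $32^{-n}b_nd\ge32^{-n}G$. This proves the first claim.

If an optimal arm takes part in the playoff, as leader or as nominee, then $d'=\eps/2$ and $G'\le2\rho+2\xi$. Using the term $j=0$ of the minimum, we get $V'\le\eta^+$ as in Case 1 of Lemma~\ref{lem:rec}. This covers $G=0$.

Now let $G>0$. The term $j=0$, with \eqref{eq:playoff} and \eqref{eq:dstar}, gives
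\begin{equation}\label{eq:crude}
V'\le G+32d+1024|Z|+\eta .
\end{equation}

\emph{Case 1: $\eta>G$.} Then $\eta=\eta^+$, and \eqref{eq:crude} gives $V'\le32d+1024|Z|+2\eta^+$.

\emph{Case 2: $\eta\le G\le\max\{16d,4|Z|\}$.} Then \eqref{eq:crude} gives $V'\le64d+1032|Z|$.

\emph{Case 3: $\eta\le G$ and $G>\max\{16d,4|Z|\}$.} Let $j$ attain the minimum defining $V$. We claim that $G\ge b_jd/64$. For $j=0$ this follows from $G>16d$. For $j\ge1$ it follows from
\[
G+b_jd\le32(G+b_{j-1}d)\le32G+b_jd/8 .
\]
By \eqref{eq:decomp}, $y_{a^*}\ge G-2\rho-|Z|\ge G/2$. So $y_{a^*}/d$ is at least the integer $b_j/128$, and
\[
d'_{a^*}\le\max\{\eps/2,\ d\,2^{-b_j/128}\}.
\]
If $d'_{a^*}=\eps/2$, then $a^*$ is a nominee and $V'\le\eta^+$. Otherwise $b_{j+1}d'_{a^*}\le b_jd$. Since $G'\le G+\eta\le2G$, we then have
\[
V'\le32^{-j-1}(2G+b_jd)\le V/16 .
\]

In all three cases, $V'\le V/16+64d+1032|Z|+2\eta^+$. By \eqref{eq:Z} and $d\le V/1024$, the first three terms have conditional expectation at most $\frac{161}{1024}V\le V/6$.
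\end{proof}

\subsection{Main proof of Theorem~\ref{thm:upper}}

\begin{proof}
For either algorithm, Lemmas~\ref{lem:rec} and~\ref{lem:slow} give
\[
L_{m+1}\E V_{m+1}\le\tfrac23L_m\E V_m+8L_m\E\eta_m^+ .
\]
Also $L_1V_1=O(K)$. Put $\Phi=K\lg K/\Delta+\E X_{g_k}(T)$. Summing the recursion and applying Lemma~\ref{lem:eta}, we get $\sum_{m\le\bar m}L_m\E V_m=O(\Phi)$. Hence
\begin{equation}\label{eq:sumG}
\sum_{m\le\bar m}L_m\E G_m=O(\omega\Phi),
\end{equation}
where $\omega=1$ for \Lad{} and $\omega=32^{\log^*T}$ for \Slow.

For \Lad, challenger $a$ is pulled with probability at most $P_a$ in every round of the epoch, including the playoff. By Lemma~\ref{lem:bad}, the expected regret of epoch $m$ is at most
\[
\E\Big[2LG+2\sum_{a\ne\ell}\Delta_aLP_a\Big]\le\E\big[4L_mG_m+48D_m+2U_m\big].
\]
We have $U_1=O(K)$, $\bar m\le\lg T$, and $u_0\le2\lg^{(k)}T$ in every epoch $m\le\bar m$. Summing over $m$ with Lemmas~\ref{lem:D} and~\ref{lem:scale} and \eqref{eq:sumG} gives
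\[
Rg(T)=O\big((\lg^{(k)}T)^2H\log T+\Phi\big).
\]
This proves (i) and (ii).

For \Slow, the challengers cost at most $U_m$ during screening. A nominee $a$ has $d'_a=\eps_{m+1}$, so its term in $U_{m+1}$ equals $\Delta_aL_{m+1}/(2K)$, which is at least its cost in the playoff. The expected regret of epoch $m$ is thus at most $\E[2L_mG_m+U_m+U_{m+1}]$. The same summation, now with $u_0=1$, gives $Rg(T)=O(H\log T+\omega\Phi)$. This proves (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $\Gamma=\lceil12B\rceil+2$. Since $\log^*T\le\log^*(T^{1/8})+O(1)$, the conclusion is immediate unless
\[
T^{1/8}\ge\max\{A,\Gamma,3/\gamma,\lg T\}.
\]
Assume this inequality. Together with $\Delta^{-2}\le T^{1/4}$, it gives $A\lg T/\Delta^2\le\sqrt T$.

\emph{Step 1: sparse schemes.} Let $\tau_i=\lceil\sqrt T\rceil\Gamma^i$, and let $n$ be the largest index with $\tau_n\le T$. Since $\tau_0\le T^{5/8}$,
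\[
n\ge\Big\lfloor\frac{3\lg T}{8\lg\Gamma}\Big\rfloor\ge\frac{\lg T}{4\lg\Gamma}.
\]
For $0\le i<n$, call $(\tau_i,\tau_{i+1}]$ phase $i$. Cut it into consecutive windows $(s,s']$, where $s'=\min\{\tau_{i+1},s+\lfloor\gamma s/3\rfloor\}$. As $\lfloor\gamma s/3\rfloor\ge\gamma s/6$, each phase has at most
\[
h=\Big\lceil\frac{\ln\Gamma}{\ln(1+\gamma/6)}\Big\rceil=O(\gamma^{-1}\lg B)
\]
windows. Add empty windows so that each phase has exactly $h$.

Let $F$ consist of one window from each phase. For any $t$, the window in the phase containing $t$ contributes at most $\gamma t/3$ to $|F\cap[t]|$. The earlier windows contribute at most $(\gamma/3)\sum_{\tau_i\le t}\tau_i\le2\gamma t/3$. So (a) applies to every such $F$, and arm $2$ is pulled at most $A\lg T/\Delta^2$ times in expectation.

\emph{Step 2: a phase with little exploration.} Choose the windows independently and uniformly. The expected number of pulls in phase $i$ depends only on the choices in phases $0,\dots,i$. By averaging, we can fix a phase $i$ and a union $F_0$ of one window from each earlier phase with the following property. Let $\Prob_j$ be the law of the history up to time $\tau_{i+1}$ on $r^-$, when $F_0$ and window $j$ of phase $i$ are flipped. Let $N$ be the number of pulls of arm $2$ in phase $i$. Then
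\[
\frac1h\sum_{j=1}^h\E_{\Prob_j}N\le\frac{A\lg T}{n\Delta^2}.
\]
In particular, with $A'=4hA\lg\Gamma$,
\begin{equation}\label{eq:few}
\E_{\Prob_j}[\Delta^2N]\le A'\qquad(1\le j\le h).
\end{equation}

\emph{Step 3: an instance that requires recovery.} Let $\mathbb Q$ be the law on $r^+$ with flip scheme $[\tau_i]\setminus F_0$. Up to time $\tau_i$ it agrees with every $\Prob_j$. Its corruption is at most $2\Delta\tau_i$. By (b), arm $1$ is pulled at most $\sqrt T+2B\tau_i\le3B\tau_i$ times in expectation. If $N\le\tau_i$, then arm $1$ is pulled at least $(\Gamma-2)\tau_i\ge12B\tau_i$ times. Hence
\begin{equation}\label{eq:many}
\mathbb Q(N\le\tau_i)\le1/4 .
\end{equation}

\emph{Step 4: each window gains at most one exponential.} Let $N_j$ count the pulls of arm $2$ in the first $j$ windows of phase $i$, so that $N_0=0$ and $N_h=N$. Define
\[
\beta_0=0,\qquad\beta_j=4h^2A'e^{22\beta_{j-1}},\qquad
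\mathcal E_j=\{\Delta^2N_{j-1}\le\beta_{j-1},\ \Delta^2N_j>\beta_j\}.
\]
By \eqref{eq:few}, $\Prob_j(\mathcal E_j)\le A'/\beta_j$.

Let $\mathcal L$ be the likelihood ratio of $\mathbb Q$ to $\Prob_j$ on the history up to the end of window $j$. The two environments agree before phase $i$, and also inside window $j$. So $\mathcal L$ is a product of $N_{j-1}$ factors, one for each pull of arm $2$ in the first $j-1$ windows. Under $\Prob_j$, each factor has conditional second moment $1+\chi$, where
\[
\chi=\frac{4\Delta^2}{1/4-\Delta^2}\le22\Delta^2 .
\]
Thus $\mathcal L^2(1+\chi)^{-N_{j-1}}$ is the final value of a martingale with mean $1$. It follows that $\E_{\Prob_j}[\mathcal L^2\I\{\mathcal E_j\}]\le e^{22\beta_{j-1}}$. By the Cauchy--Schwarz inequality,
\[
\mathbb Q(\mathcal E_j)^2\le\Prob_j(\mathcal E_j)\,e^{22\beta_{j-1}}\le\frac1{4h^2}.
\]
If $\Delta^2N>\beta_h$, then some $\mathcal E_j$ occurs. So $\mathbb Q(\Delta^2N>\beta_h)\le1/2$. Comparing with \eqref{eq:many}, we find that $\tau_i<N\le\beta_h/\Delta^2$ with positive probability. Therefore
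\[
\beta_h>\Delta^2\sqrt T\ge T^{1/4}.
\]

\emph{Step 5: counting exponentials.} Put $z_0=2\log_2(256h^2A')$ and $z_j=2^{z_{j-1}}$. Since $e^{22}\le2^{32}$, induction gives $64\beta_j\le z_j$:
\[
64\beta_j\le2^{z_0/2}\,2^{32\beta_{j-1}}\le2^{z_0/2+z_{j-1}/2}\le z_j .
\]
Hence $\log^*(T^{1/4})\le h+\log^*z_0$. Finally $\lg\Gamma=O(h)$, so $z_0=O(\lg A+\lg h)$ and $\log^*z_0\le\log^*A+O(h)$. We conclude that $\log^*T\le\log^*A+O(h)$, as required.
\end{proof}

\section{Proof of Proposition~\ref{prop:samba}}\label{app:samba}

\begin{proof}
As in~\cite{dw,lwf}, we track an inverse probability, here $x(t)=1/p_2(t)$. Put $b=2\alpha/(1-\alpha)$ and $\lambda=2b+2$.

In one round $x$ increases by at most $b$. Indeed, if arm $1$ leads, the increase is at most $\alpha/(p_1-\alpha p_2)\le b$. If arm $2$ leads, then $x\le2$ and $p_2$ is multiplied by at least $1-\alpha$. In the other direction, when $x>2$, a pull of arm $2$ with reward $1$ divides $x$ by $1+\alpha$.

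Choose an integer $s$ with $(1+\alpha)^s\ge4$. We claim that there is a $q\in(0,1)$ with the following property for all integers $n\ge s$. If $x\le2\lambda n$ at the start of $n$ uncorrupted rounds, then $x\le\lambda n$ at their end with probability at least $q$.

To see this, note that $x\le3\lambda n$ throughout these rounds. The number of rewarded pulls of arm $2$ therefore stochastically dominates a binomial variable with parameters $n$ and $r_2/(3\lambda n)$. The probability that this variable is at least $s$ is positive for each $n\ge s$ and has a positive limit, so it is bounded below by some $q$. Suppose that $s$ such pulls occur. If $x\le2$ at some point, its final value is at most $2+bn\le\lambda n$. Otherwise its final value is at most $2\lambda n/4+bn\le\lambda n$. This proves the claim.

Now put $n=\lfloor\alpha w/(8\lambda)\rfloor$, and choose $w_0$ so that $n\ge s$. Let $I$ be the largest integer with $(2^I-1)n\le T-w$. Consider consecutive intervals of lengths $2^{I-1}n,\dots,2n,n$ ending at round $T-w$. Fewer than $2^In$ rounds precede them, so $x\le2+b2^In\le\lambda2^In$ at their start. Applying the claim $I$ times shows that $x\le\lambda n$ when the corruption begins, with probability at least
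\[
q^I\ge\Big(\frac n{2T}\Big)^\theta,\qquad\theta=\log_2(1/q).
\]

During the corruption $x$ never increases, and every pull of arm $2$ is rewarded. Starting from $x\le\lambda n$, the expected time to reach $x\le2$ is at most
\[
\lambda n\sum_{i\ge0}(1+\alpha)^{-i}\le\frac{2\lambda n}\alpha\le\frac w4 .
\]
So with conditional probability at least $1/2$, we have $p_2\ge1/2$ in at least $w/2$ rounds. Thus $Rg(T)\ge(n/2T)^\theta\Delta w/8$. Since $n\ge\alpha w/(16\lambda)$, the proposition follows.
\end{proof}

\end{document}
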